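# Optimal wavelet estimation of density derivatives from arbitrarily displaced samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang (2013) bounded the $L_p$ risk of wavelet estimators of a density derivative $f^{(m)}\in B^s_{r,q}(\mathbb R)$ computed from an i.i.d. sample. We let an adversary move the sample points before they are observed. Assume that $m\ge1$, $1\le p,r,q\le\infty$ and $s>(1/r-1/p)_+$, that $f$ is supported in $[0,1]$, and that $f^{(m)}$ lies in a given Besov ball whose radius exceeds the smallest feasible one. For every bound on the ordered lengths of the displacements, we determine the minimax risk, and the minimax error at every confidence level $1-\delta\ge7/8$. The constants depend neither on that bound, nor on $\delta$, nor on the sample size. One estimator attains all these rates. It uses $m$, $p$ and the Besov ball, but knows nothing about the displacements or $\delta$. The rates are explicit, including logarithms, for outliers, bounded errors and Wasserstein perturbations. We make no claim of computational efficiency.

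**Keywords** wavelet estimators, density derivative, Besov spaces, optimality, adversarial perturbation

**MSC(2020)** 62G07, 62G35, 42C40, 62G20

## 1 Introduction

Wavelet methods estimate a density and its derivatives well when the smoothness varies in space. Their classical theory assumes that an i.i.d. sample is recorded exactly. This assumption matters particularly for derivatives, because differentiation amplifies errors in the data.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Throughout the paper, $m\ge1$ is an integer, $1\le p,r,q\le\infty$, $s>(1/r-1/p)_+$, and
$$\sigma=s+m,\qquad s'=s-\frac1r+\frac1p,\qquad s_0=\min\{s,s'\}>0.$$
We write $\mathcal F$ for the set of densities on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $\|f^{(m)}\|_{B^s_{r,q}}\le L$. We assume that some $f_0\in\mathcal F$ satisfies this inequality strictly.

Donoho et al. [6] found the rates for estimating $f$ itself, up to logarithmic factors. Liu and Wang [13] treated $f^{(m)}$ for $s>1/r$ and $p<\infty$. Their linear estimator has the optimal rate $n^{-s/(2\sigma+1)}$ when $r\ge p\ge2$. For $r\le p$, their nonlinear estimator satisfies
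$$\sup_{f\in\mathcal F}E\|f^{\rm non}_{n,m}-f^{(m)}\|_p\lesssim\begin{cases}(\ln n)^{C}\,n^{-\frac{\sigma}{s'+m}\cdot\frac{s'}{2\sigma+1}},&r>\frac p{2\sigma+1},\\[1mm] (\ln n/n)^{\frac{s'}{2(\sigma-1/r)+1}},&r<\frac p{2\sigma+1},\end{cases}\tag{1.1}$$
with a further logarithmic factor at equality. They left the optimal rate open for $p/(2\sigma+1)<r<p$.

Later work includes Guo and Liu [9] on additive noise with a known law, and Lepski [11] on adaptive estimation of partial derivatives. On the torus, Durastanti and Turchi [8] attained the following rate adaptively, up to logarithmic factors:
$$\rho_n=\begin{cases}n^{-\frac s{2\sigma+1}},&\frac{2\sigma+1}p>\frac{2m+1}r,\\[1mm] (\ln n)^{\frac{2m+1}{2\sigma+1}(\frac1r-\frac1q)_+}\,(\ln n/n)^{\frac s{2\sigma+1}},&\frac{2\sigma+1}p=\frac{2m+1}r,\\[1mm] (\ln n/n)^{\frac{s'}{2(\sigma-1/r)+1}},&\frac{2\sigma+1}p<\frac{2m+1}r.\end{cases}\tag{1.2}$$

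Corrupted samples have been studied mainly for the density itself, and for one kind of corruption at a time. Under Huber contamination of proportion $\epsilon$, Liu and Gao [12] obtained the pointwise rate
$$n^{-\frac s{2s+1}}+\epsilon^{\frac s{s+1}}$$
on Hölder classes, and showed that one cannot adapt to both $s$ and $\epsilon$. Uppal et al. [19] treated that model on Besov classes, and Zhang and Ren [20] on Nikol'skii classes; see also [3]. Chao and Dobriban [2] gave bounds for pointwise density estimation under Wasserstein perturbations. Nietert et al. [16] combined both kinds of corruption, with the error measured in Wasserstein distance.

We consider all constraints on the lengths of the displacements at once. Let $\mathcal D$ be any nonempty subset of $[0,\infty]^n$. The observations $Y_1,\dots,Y_n$ are real random variables that may depend in any way on $f$, on the whole sample and on further randomness. We call them *$\mathcal D$-admissible* if, almost surely, some $d\in\mathcal D$ satisfies
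$$\#\{i:|Y_i-X_i|>x\}\le\#\{i:d_i>x\}\quad\text{for all }x\ge0.\tag{1.3}$$
The choice $\mathcal D=\{0\}$ is the model of [13]. The vector $(\infty,\dots,\infty,0,\dots,0)$ describes outliers, and $(\Delta,\dots,\Delta)$ describes bounded errors. Define
$$\Omega(d)=\sup\|f^{(m)}-g^{(m)}\|_p,\qquad\Omega(\mathcal D)=\sup_{d\in\mathcal D}\Omega(d),\tag{1.4}$$
where the first supremum runs over all $f,g\in\mathcal F$ admitting a coupling $X\sim f$, $X'\sim g$ with
$$P(|X-X'|>x)\le n^{-1}\#\{i:d_i>x\}\quad\text{for all }x\ge0.$$

We construct an estimator $\hat f_{n,m}$, depending on neither $\mathcal D$ nor $\delta$, such that for $0<\delta\le1/8$,
$$\|\hat f_{n,m}-f^{(m)}\|_p\lesssim\rho_n+\omega_{0,2}\Big(\sqrt{\ln(1/\delta)/n}\Big)+\Omega(\mathcal D)\tag{1.5}$$
with probability at least $1-\delta$ (see Theorem 2.7). The function $\omega_{0,2}$ is given explicitly in (2.2). For every $\mathcal D$ and every such $\delta$, no estimator improves (1.5) by more than a constant, even if it knows both. The minimax expected risk is of order $\rho_n+\Omega(\mathcal D)$ (see Theorem 3.3).

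Theorem 4.1 evaluates this risk for $k$ outliers combined with a Wasserstein perturbation of any order $a\in[1,\infty]$. For example, let $m=1$, $s=2$, $r=1$, $p=2$, and suppose that all but $k$ points move by at most $\Delta\le1$. The minimax risk is then of order
$$n^{-2/7}+(k/n)^{1/2}+\Delta^{1/2}\big(\ln(e/\Delta)\big)^{\frac12(1-\frac1q)},$$
whereas (1.1) gives the exponent $9/35<2/7$ for exact data. Theorem 4.3 shows that the term $\rho_n$ adapts to smaller Besov classes, within the regularity of the wavelet, while the term $\Omega(\mathcal D)$ cannot.

The powers of $n$ in (1.2) are known. The contribution here is the sharp bound (1.5), uniformly in $\mathcal D$ and $\delta$. The lower bound by a modulus such as (1.4) follows a classical idea [3, 7]. The main work is to attain that modulus without knowing $\mathcal D$ and without losing a logarithm, which is done in Lemmas 2.2 and 2.4.

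## 2 Robust estimations

This section constructs the estimator and proves (1.5). Constants in $\lesssim$ and $\asymp$ may depend on $m,p,s,r,q,L,f_0$, on the wavelet, and on fixed exponents such as $\gamma,v,a$. They never depend on $n$, $\delta$, $f$ or the displacements. We assume $n\ge n_0$, where $n_0$ is such a constant.

Fix an integer $M>\sigma$. Take a compactly supported orthonormal scaling function $\varphi$ and wavelet $\psi$ of class $C^M$, where $\psi$ has $M$ vanishing moments. Let $S$ be a compact interval containing both supports. An index $\lambda$ of level $j\ge0$ stands for a function $\psi_\lambda=\psi(2^j\cdot-k)$; the functions $\varphi(\cdot-k)$ are included in level $0$. Put
$$h_\lambda=2^{-j},\qquad S_\lambda=2^{-j}(k+S),\qquad\xi_\lambda=2^j\psi_\lambda,\qquad\theta_\lambda=\int f\xi_\lambda,$$
so that $f=\sum_\lambda\theta_\lambda\psi_\lambda$. We keep only the indices for which $S_\lambda$ meets $[0,1]$. There are $n_j\asymp2^j$ of them at level $j$.

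More generally, an *array* is a family $b=(b_\lambda)$ of real numbers whose indices have levels, with $O(2^j)$ indices at level $j$. Its *length* is $\sum_\lambda h_\lambda$. With $b_j$ denoting its level $j$, set
$$|b_j|_v=2^{-j/v}\|b_j\|_{\ell_v},\qquad\|b\|_{\beta,v,w}=\big\|(2^{j\beta}|b_j|_v)_{j\ge0}\big\|_{\ell_w}.$$
For $f\in\mathcal F$, repeated integration gives $\|f\|_\infty\lesssim1$. The wavelet characterization of Besov spaces [10, Chapter 9] gives $\|\theta\|_{\sigma,r,q}\le L'$ for a constant $L'\ge1$. Every array satisfies
$$2^{jm}|b_j|_p\lesssim2^{-js_0}\|b\|_{\sigma,r,q}.\tag{2.1}$$

For $\gamma\ge0$ and $1\le v\le\infty$, let
$$\vartheta=\frac{m+\gamma}{\sigma+\gamma},\qquad\varepsilon=\varepsilon_{\gamma,v}=\frac1p-\frac\vartheta r-\frac{1-\vartheta}v,\qquad D=\sigma+\gamma-\frac1r+\frac1v>0.$$
For $0<\eta\le1$, define
$$\omega_{\gamma,v}(\eta)=\begin{cases}\eta^{s/(\sigma+\gamma)},&\varepsilon>0\text{ or }p=r=v,\\ \eta^{s/(\sigma+\gamma)}\big(\ln(e/\eta)\big)^{\vartheta(1/r-1/q)_+},&\varepsilon=0,\ r\ne v,\\ \eta^{s'/D},&\varepsilon<0.\end{cases}\tag{2.2}$$
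Put $\omega_{\gamma,v}(0)=0$, and $\omega_{\gamma,v}(\eta)=1$ for $\eta>1$. A direct calculation gives
$$\frac{s'}D=\frac s{\sigma+\gamma}+\frac\varepsilon D,\tag{2.3}$$
so (2.2) always uses the smaller of its two exponents. In the last two cases of (1.2), $\rho_n\asymp\omega_{1/2,\infty}(\sqrt{\ln n/n})$.

Our first lemma is a discrete Gagliardo–Nirenberg inequality, of the kind used for optimal recovery in [5].

**Lemma 2.1.** *Let $\eta>0$, and consider finite arrays with $\|b\|_{\sigma,r,q}\le1$ and $\|b\|_{-\gamma,v,v}\le\eta$.*

(i) *All of them satisfy $\|b\|_{m,p,p}\lesssim\omega_{\gamma,v}(\eta)$.*

(ii) *One of them is nonnegative, has length at most $1$, and satisfies $\|b\|_{m,p,p}\gtrsim\omega_{\gamma,v}(\eta)$. If $\varepsilon\le0$, its length can also be taken $\lesssim\eta^c$ for a constant $c>0$.*

*Proof.* By (2.1), we may assume $\eta\le1$.

(i) Put $\chi(\tau)=\tau/r+(1-\tau)/v-1/p$ for $0\le\tau\le1$. Hölder's inequality and the comparison of norms on one level give $|b_j|_p\lesssim2^{j\chi(\tau)_+}|b_j|_r^\tau|b_j|_v^{1-\tau}$. Hence
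$$2^{jm}|b_j|_p\lesssim2^{j[(\vartheta-\tau)(\sigma+\gamma)+\chi(\tau)_+]}\eta^{1-\tau}.\tag{2.4}$$

In the first case of (2.2), $\chi\le0$ near $\vartheta$. There the right side of (2.4) equals $\eta^{1-\vartheta}(2^{j(\sigma+\gamma)}\eta)^{\vartheta-\tau}$. For a small $c>0$, choose $\tau=\vartheta+c$ if $2^{j(\sigma+\gamma)}\eta\ge1$, and $\tau=\vartheta-c$ otherwise. The sum over $j$ is then $\lesssim\eta^{1-\vartheta}=\eta^{s/(\sigma+\gamma)}$.

If $\varepsilon<0$, then $\tau_*=1-s'/D$ lies in $(\vartheta,1)$ by (2.3), and
$$(\vartheta-\tau)(\sigma+\gamma)+\chi(\tau)=(\tau_*-\tau)D.$$
Thus $\chi>0$ near $\tau_*$, where the right side of (2.4) equals $\eta^{1-\tau_*}(2^{jD}\eta)^{\tau_*-\tau}$. The same summation gives $\eta^{s'/D}$.

If $\varepsilon=0$, the levels above $C\ln(e/\eta)$ contribute $O(\eta)$ by (2.1). On the remaining levels, use
$$\|b\|_{m,p,p}\le\|b\|_{\sigma,r,r}^\vartheta\|b\|_{-\gamma,v,v}^{1-\vartheta},\qquad\|b\|_{\sigma,r,r}\lesssim(\ln(e/\eta))^{(1/r-1/q)_+}.$$

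(ii) If $\varepsilon>0$, take $2^j$ entries equal to $2^{-j\sigma}$, at the first level with $2^{-j(\sigma+\gamma)}\le\eta$. If $\varepsilon\le0$, take one entry $2^{-j(\sigma-1/r)}$, at the first level with $2^{-jD}\le\eta$. This proves the claim unless $\varepsilon=0$, $r\ne v$, $q>r$ and $\eta$ is small.

In that case put $K=\lfloor c\ln(1/\eta)\rfloor$, and define $N_j,\beta_j>0$ by
$$2^{j\sigma}\beta_j(2^{-j}N_j)^{1/r}=K^{-1/q},\qquad2^{-j\gamma}\beta_j(2^{-j}N_j)^{1/v}=\eta K^{-1/v}.$$
Then $N_j=2^{(j-j_*)D/(1/v-1/r)}$, where the real number $j_*\asymp\ln(1/\eta)$ is given by $2^{-j_*D}=\eta K^{1/q-1/v}$. Use the $K$ levels nearest to $j_*$ on the side where $N_j\ge1$, with $\lfloor N_j\rfloor$ entries equal to $\beta_j$ at level $j$. Both constraints hold. For small $c$, the length is at most $K2^{-j_*/2}$. Finally,
$$\|b\|_{m,p,p}\gtrsim K^{1/p}K^{-\vartheta/q}(\eta K^{-1/v})^{1-\vartheta}=\eta^{1-\vartheta}K^{\vartheta(1/r-1/q)}.\qquad\square$$

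Choose $J$ with $2^J\le n/\ln n<2^{J+1}$, and let $\Lambda$ be the set of wavelet indices of level at most $J$. From now on, $\theta$ and $\xi(x)=(\xi_\lambda(x))$ are vectors in $\mathbb R^\Lambda$. Define
$$N(b)=\Big\|\sum_{\lambda\in\Lambda}h_\lambda^{-m}|b_\lambda|\mathbf 1_{S_\lambda}\Big\|_p,\qquad B=\{b\in\mathbb R^\Lambda:\|b\|_{\sigma,r,q}\le1\}.$$
The supports within one level have bounded overlap. By (2.1), $N$ is therefore bounded on $B$, and the levels above $J$ contribute $O(2^{-Js_0})$ to $f^{(m)}$ in $L_p$. The exponent of $1/n$ in $\rho_n$ is $\min\{s/(2\sigma+1),\,s'/(2\sigma+1-2/r)\}<s_0$. Hence
$$\Big\|\sum_{\lambda\in\Lambda}b_\lambda\psi_\lambda^{(m)}-f^{(m)}\Big\|_p\lesssim N(b-\theta)+\rho_n.\tag{2.5}$$

For a compact set $K\subset\mathbb R^\Lambda$, let
$$\Phi_K(x)=\max_{b\in K}N(|b|\wedge|x|),$$
where absolute values and minima are taken coordinatewise. This functional is continuous, subadditive and monotone in $|x|$, and $\Phi_K(Cx)\le C\Phi_K(x)$ for $C\ge1$. In particular,
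$$\Phi_B(x)=\max\{N(b):b\in B,\ 0\le b\le|x|\}$$
measures the largest part of $x$ that could pass for a smooth function.

The next lemma reduces $N$ to families with disjoint supports. Its division of the indices into two types is in the spirit of the good and bad cubes of Cohen et al. [4]. For $\mathcal B\subset\Lambda$ and an integer $l\ge0$, let $b^{\mathcal B,l}$ be the array in which each $\lambda\in\mathcal B$ of level $j$ is replaced by $2^l$ entries of level $j+l$, all equal to $b_\lambda$. Then
$$\|b^{\mathcal B,l}\|_{\beta,v,w}=2^{l\beta}\|b\mathbf 1_{\mathcal B}\|_{\beta,v,w}.\tag{2.6}$$

**Lemma 2.2.** *For every nonnegative $b\in B$ there are $l\ge0$ and $\mathcal B\subset\Lambda$ such that the intervals $S_\lambda$, $\lambda\in\mathcal B$, are pairwise disjoint and*
$$\|b^{\mathcal B,l}\|_{\sigma,r,q}\le1,\qquad N(b)\lesssim\|b^{\mathcal B,l}\|_{m,p,p}.$$
*The length of $b^{\mathcal B,l}$ is bounded by a constant.*

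*Proof.* Put $u_\lambda=h_\lambda^{1/p-m}b_\lambda$. Then $\|b\|_{m,p,p}=\|u\|_{\ell_p}$ and $\|b\|_{\sigma,r,q}=\|(2^{js'}\|u_j\|_{\ell_r})_j\|_{\ell_q}$.

For $\lambda$ of level $j$ and $i\ge1$, let $\mathcal N_i(\lambda)$ consist of the indices $\mu\in\Lambda$ of level $j+i$ for which $S_\mu$ meets the concentric triple $3S_\lambda$. This set has $O(2^i)$ elements. For fixed $i$, each $\mu$ lies in $O(1)$ such sets. With a small constant $c$ to be chosen, call $\lambda$ *light* if
$$u_\lambda\le c\,2^{is_0/2}\|u\mathbf 1_{\mathcal N_i(\lambda)}\|_{\ell_p}\quad\text{for some }i\ge1,$$
and *heavy* otherwise. Write $b=b^{\rm light}+b^{\rm heavy}$ accordingly.

On $\mathcal N_i(\lambda)$, the $\ell_p$ norm is at most $C2^{i(1/p-1/r)_+}$ times the $\ell_r$ norm. Since $s'-(1/p-1/r)_+=s_0$,
$$2^{js'}\|u_j^{\rm light}\|_{\ell_r}\le Cc\sum_{i\ge1}2^{-is_0/2}\,2^{(j+i)s'}\|u_{j+i}\|_{\ell_r}.$$
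We can therefore fix $c$ so that
$$\|b^{\rm light}\|_{\sigma,r,q}\le2^{-\sigma}\|b\|_{\sigma,r,q}.\tag{2.7}$$

Order the heavy indices by increasing level, and within a level by decreasing $b_\lambda$. Going through this list, select an index whenever its interval $S_\lambda$ is disjoint from those already selected. Call the selected set $\mathcal B_0$, and let $G=\sum_{\mu\text{ heavy}}h_\mu^{-m}b_\mu\mathbf 1_{S_\mu}$.

If $G(x)>0$, take the first heavy $\mu$ with $x\in S_\mu$, and assign $x$ to the first $\lambda\in\mathcal B_0$ whose interval meets $S_\mu$. This $\lambda$ comes no later than $\mu$, so $x\in3S_\lambda$. Every heavy $\mu'$ with $x\in S_{\mu'}$ comes no earlier than $\lambda$. Thus $\mu'$ either belongs to some $\mathcal N_i(\lambda)$, or has the level of $\lambda$ and satisfies $b_{\mu'}\le b_\lambda$. On the set $E_\lambda$ of points assigned to $\lambda$, we get
$$\|G\|_{L_p(E_\lambda)}\lesssim u_\lambda+\sum_{i\ge1}\|u\mathbf 1_{\mathcal N_i(\lambda)}\|_{\ell_p}\lesssim u_\lambda,$$
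because $\lambda$ is heavy. The sets $E_\lambda$ partition $\{G>0\}$, so $N(b^{\rm heavy})\lesssim\|b\mathbf 1_{\mathcal B_0}\|_{m,p,p}$.

Repeat the construction on $b^{\rm light}$, and continue. The process stops, since the nonzero entries of the finest occupied level are always heavy. It produces families $\mathcal B_0,\mathcal B_1,\dots$, each with disjoint intervals, and (2.7) gives $\|b\mathbf 1_{\mathcal B_l}\|_{\sigma,r,q}\le2^{-l\sigma}$. Since $m\ge1$,
$$N(b)\lesssim\sum_l\|b\mathbf 1_{\mathcal B_l}\|_{m,p,p}\le2\max_l2^{lm}\|b\mathbf 1_{\mathcal B_l}\|_{m,p,p}.$$
Take a maximizing $l$ and apply (2.6). The length is bounded because the disjoint intervals $S_\lambda$ lie in a fixed bounded set. $\square$

Lemmas 2.1 and 2.2, together with (2.6) and $\gamma\ge0$, give
$$\|x\|_{-\gamma,v,v}\lesssim\eta\ \Longrightarrow\ \Phi_B(x)\lesssim\omega_{\gamma,v}(\eta).\tag{2.8}$$
If $b\in B$ and $0\le b\le|x|$, then $\|b\|_{0,2,2}^2\le\sum_j2^{-j(\sigma-1/r)}|x_j|_1\lesssim\|x\|_{0,1,\infty}$. Applying (2.8) to $b$, we also obtain
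$$\|x\|_{0,1,\infty}\lesssim\eta^2\ \Longrightarrow\ \Phi_B(x)\lesssim\omega_{0,2}(\eta).\tag{2.9}$$

Next we turn arrays into coupled densities. Since $f_0$ is continuous, it is bounded away from zero on some interval $U\subset[0,1]$. Fix a smooth $W\ge0$ supported in $(0,1/2)$ with $\int W=1$.

**Lemma 2.3.** *Fix $0<c_0\le1$ and $C_0>0$. Let $b\ge0$ be a finite array with $\|b\|_{\sigma,r,q}\le1$, and let $U_\lambda\subset U$ be disjoint intervals of lengths $c_0h_\lambda$. Let $\nu_\lambda$ be measures on $[0,1/2]$ of mass at most $C_0$, with $\int\tau\,d\nu_\lambda(\tau)=b_\lambda/2$. Transfer*
$$w_\lambda=\int\big(W(\cdot-\tau)-W\big)\,d\nu_\lambda(\tau)$$
*from $[0,1]$ to $U_\lambda$ by the increasing affine change of variable, and let $w$ be the sum of these functions. There is $c_1>0$, independent of $b$, $U_\lambda$ and $\nu_\lambda$, such that for $0<c\le c_1$:*

(i) *$g=f_0+cw$ belongs to $\mathcal F$;*

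(ii) *$|w|\lesssim b_\lambda$ on $U_\lambda$, and $\|w^{(m)}\|_{L_p(U_\lambda)}\gtrsim h_\lambda^{1/p-m}b_\lambda$;*

(iii) *some coupling of $f_0$ and $g$ moves, for each $\lambda$, the mass $cc_0h_\lambda\,d\nu_\lambda(\tau)$ through the distance $c_0h_\lambda\tau$, and fixes the remaining mass.*

*Proof.* The mean value theorem gives $\|w_\lambda^{(i)}\|_\infty\lesssim b_\lambda$ for $0\le i\le M$. Repeated integration on $[0,1]$ gives
$$\|w_\lambda^{(m)}\|_p\ge\|w_\lambda\|_1\ge\int xw_\lambda(x)\,dx=b_\lambda/2.$$
Rescaling proves (ii).

On $U_\lambda$, the function $g$ is obtained by removing from $f_0$ a rescaled copy of $c\,\nu_\lambda([0,1/2])W$ and translating its parts. For small $c$, the removed function is below $f_0$. Thus $g$ is a density and (iii) holds.

The part of $w$ of level $j$ has $M$-th modulus of smoothness in $L_r$, at step $2^{-i}$, at most $C\min\{1,2^{(j-i)M}\}|b_j|_r$. Multiply by $2^{i\sigma}$ and sum over $j$. Since $0<\sigma<M$, Young's convolution inequality gives $\|w\|_{B^\sigma_{r,q}}\lesssim\|b\|_{\sigma,r,q}\le1$. Now (i) follows from $\|f_0^{(m)}\|_{B^s_{r,q}}<L$. $\square$

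The condition $\|b\|_{\sigma,r,q}\le1$ implies $b_\lambda\le1$. Two choices are therefore always allowed with $C_0=1$. The *jump* measure puts mass $b_\lambda$ at $1/2$, and the *slide* measure puts mass $1$ at $b_\lambda/2$.

Let $\Omega_0\le\Omega$ denote the modulus (1.4) with $f$ fixed equal to $f_0$. Call $I\subset\{1,\dots,n\}$ *regular* if every interval of length $\ell\ge2^{-J}$ contains at most $C_*n\ell$ of the points $X_i$, $i\in I$. The constant $C_*$ is fixed in Lemma 2.5. The following statement is deterministic.

**Lemma 2.4.** *Let $I$ be regular and $Y\in\mathbb R^n$. Put $d_i=|Y_i-X_i|\mathbf 1_{\{i\in I\}}$ and $\zeta=n^{-1}\sum_{i\in I}(\xi(Y_i)-\xi(X_i))$. Then*
$$\Phi_B(\zeta)\lesssim\Omega_0(d).$$
*Moreover, $\Phi_B(\zeta)\lesssim\omega_{0,1}(k/n)$ if $\#I\le k$, and $\Phi_B(\zeta)\lesssim\omega_{1,a}(\Delta)$ if $1\le a\le\infty$ and $n^{-1/a}\|d\|_{\ell_a}\le\Delta$.*

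*Proof.* Let $I_\lambda=\{i\in I:X_i\in S_\lambda\text{ or }Y_i\in S_\lambda\}$. Since $\varphi$ and $\psi$ are bounded and Lipschitz,
$$|\zeta_\lambda|\lesssim\bar\zeta_\lambda:=\frac1{nh_\lambda}\sum_{i\in I_\lambda}\min\{1,d_i/h_\lambda\}.$$
It suffices to bound $N(b)$ for $b\in B$ of the form $b_\lambda=\pi_\lambda\bar\zeta_\lambda$, with $0\le\pi_\lambda\le1$. Take $\mathcal B$ and $l$ from Lemma 2.2. By disjointness, each $i$ belongs to at most two of the sets $I_\lambda$, $\lambda\in\mathcal B$.

If $i\in I_\lambda$ and $d_i\le h_\lambda$, then $X_i$ is within $h_\lambda$ of $S_\lambda$. By regularity, there are $O(nh_\lambda)$ such indices. Each other index of $I_\lambda$ contributes $\pi_\lambda/(nh_\lambda)$ to $b_\lambda$. Hence
$$\frac{\pi_\lambda\,\#I_\lambda}{nh_\lambda}\le C+b_\lambda\le C+1.\tag{2.10}$$

Apply Lemma 2.3 to $b^{\mathcal B,l}$, with $c_0$ small enough for the intervals to fit in $U$. For each of the $2^l$ entries that replace $\lambda$, use the measure that puts mass $\pi_\lambda/(nh_\lambda)$ at each point $\frac12\min\{1,d_i/h_\lambda\}$, $i\in I_\lambda$. Its first moment is $b_\lambda/2$, and its mass is bounded by (2.10).

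In the resulting coupling, the pair $(\lambda,i)$ accounts for the total mass
$$2^l\cdot cc_02^{-l}h_\lambda\cdot\frac{\pi_\lambda}{nh_\lambda}\le\frac cn,$$
and this mass moves by at most $d_i$. With $c\le1/2$, each $i$ accounts for mass at most $1/n$. The coupling is therefore allowed in the definition of $\Omega_0(d)$, and
$$N(b)\lesssim\|b^{\mathcal B,l}\|_{m,p,p}\lesssim\|g^{(m)}-f_0^{(m)}\|_p\le\Omega_0(d).$$

If $\#I\le k$, then $\|b\mathbf 1_{\mathcal B}\|_{0,1,1}=\sum_{\mathcal B}h_\lambda b_\lambda\le2k/n$. For $a<\infty$, Hölder's inequality and (2.10) give
$$h_\lambda^{1+a}b_\lambda^a\lesssim\frac1n\sum_{i\in I_\lambda}d_i^a,$$
so $\|b\mathbf 1_{\mathcal B}\|_{-1,a,a}\lesssim\Delta$. For $a=\infty$, the last bound follows directly from (2.10). The remaining claims now follow from (2.6) and Lemma 2.1(i). $\square$

We turn to the sampling error $z=n^{-1}\sum_i\xi(X_i)-\theta$. For a nonempty set $\Gamma$ of indices of one level $j\le J$, put $t_\Gamma=|\Gamma|\ln(en_j/|\Gamma|)+\ln n$. Such weights come from model selection [1]. Define the norm
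$$\|x\|_\circ=\max_{j,\Gamma}\Big(\frac n{2^j|\Gamma|t_\Gamma}\Big)^{1/2}\sum_{\lambda\in\Gamma}|x_\lambda|.$$

We use Talagrand's inequality in the following form [15]. Suppose that the functions $h$ in a countable class satisfy $|h|\le H$ and $\operatorname{Var}h(X_1)\le V$, and let $Z=\sup_h|n^{-1}\sum_ih(X_i)-Eh(X_1)|$. Then, for an absolute constant $C$,
$$P\big(Z>C(EZ+\sqrt{Vt/n}+Ht/n)\big)\le e^{-t}.$$

**Lemma 2.5.** *There are constants $C_A$ and $C_*$ such that, with $A=\{x:\|x\|_\circ\le C_A\}$, the following statements hold for every $f\in\mathcal F$.*

(i) *With probability at least $1-2/n$, $z\in A$ and $\{1,\dots,n\}$ is regular.*

(ii) *For $t\ge1$, with probability at least $1-e^{-t}$, some regular set omits only $O(t)$ indices, and*
$$z=\alpha+z'+z'',\qquad\alpha\in A,\qquad\|z'\|_{0,2,2}\lesssim\sqrt{t/n},\qquad\|z''\|_{0,1,\infty}\lesssim t/n.$$

*Proof.* A signed sum $\sum_{\lambda\in\Gamma}\pm\xi_\lambda(X_1)$ is bounded by $C2^j$ and has variance at most $C2^j|\Gamma|$. Also $2^jt_\Gamma\lesssim n|\Gamma|$. By Bernstein's inequality, for $x\ge1$,
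$$P\Big(\sum_{\lambda\in\Gamma}\pm z_\lambda>Cx\,(2^j|\Gamma|t_\Gamma/n)^{1/2}\Big)\le e^{-5xt_\Gamma}.$$
For given $j$ and $|\Gamma|$, there are at most $e^{2t_\Gamma}$ choices of the set and the signs. There are at most $n$ pairs $(j,|\Gamma|)$. Hence $P(\|z\|_\circ>Cx)\le n^{-2x}$, and $E\|z\|_\circ\lesssim1$.

Let $Z$ be the norm of $z$ with respect to the convex body
$$K=\{\|x\|_\circ\le1\}+\{\|x\|_{0,2,2}\le\sqrt{t/n}\}+\{\|x\|_{0,1,\infty}\le t/n\}.$$
Then $EZ\lesssim1$. Let $\ell(x)=\sum\ell_\lambda x_\lambda$ be a linear functional bounded by $1$ on $K$. Since $\|\xi(x)\|_{0,1,\infty}\lesssim1$ for all $x\in\mathbb R$, we have $|\ell(\xi(x))|\lesssim n/t$. By orthogonality,
$$E\,\ell(\xi(X_1))^2\lesssim\sum_\lambda h_\lambda^{-1}\ell_\lambda^2\le n/t.$$
Talagrand's inequality, applied to a countable dense set of such functionals, gives $P(Z>C)\le e^{-t}$ with $C$ independent of $t$. This is the required decomposition when $C_A$ is large enough.

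Divide $[0,1]$ into $2^J$ equal cells. The count $N_Q$ of a cell $Q$ has mean at most $\mu=Cn2^{-J}$. Put $H=\lceil2\mu+2\ln n\rceil\lesssim n2^{-J}$ and $T=\sum_Q(N_Q-H)_+$. Deleting $T$ suitable points leaves a regular set, for a suitable $C_*$. Now $T$ is the maximum, over sets $\mathcal Q$ of cells, of $\sum_{Q\in\mathcal Q}(N_Q-H)$. The binomial moment generating function gives
$$Ee^T\le\sum_{\mathcal Q}e^{((e-1)\mu-H)|\mathcal Q|}\le(1+n^{-2})^{2^J}\le e^{1/n}.$$
Thus $P(T\ge1)\le(e^{1/n}-1)/(e-1)\le1/n$ and $P(T\ge t)\le e^{1-t}$. This proves (i). Replacing $t$ by $t+2$ proves (ii). $\square$

**Lemma 2.6.** *For every $f\in\mathcal F$, $\Phi_A(\theta)\lesssim\rho_n$.*

*Proof.* Since $\theta\in L'B$, we have $\Phi_A(\theta)\le L'\max_{\alpha\in A}\Phi_B(\alpha)$. For $\alpha\in A$, the $i$-th largest absolute value at level $j$ is at most
$$C_A(2^j/n)^{1/2}\big(\ln(en_j/i)+i^{-1}\ln n\big)^{1/2}.\tag{2.11}$$
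In particular, $\|\alpha\|_{-1/2,\infty,\infty}\lesssim\sqrt{\ln n/n}$. By (2.8), this settles the last two cases of (1.2).

In the first case, $\varepsilon_{1/2,\infty}>0$. Choose $2<v<\infty$ and $0<\gamma_-<1/2<\gamma_+$ with $\varepsilon_{\gamma_\pm,v}>0$. By (2.11),
$$|\alpha_j|_v\lesssim(2^j/n)^{1/2}\big(1+2^{-j/v}\sqrt{\ln n}\big).$$
Let $2^{j_0}\asymp n^{1/(2\sigma+1)}$, and split $\alpha=\alpha^-+\alpha^+$ into the levels $j\le j_0$ and $j>j_0$. Summing over each range gives
$$\|\alpha^\pm\|_{-\gamma_\pm,v,v}\lesssim2^{j_0(1/2-\gamma_\pm)}n^{-1/2}\asymp2^{-j_0(\sigma+\gamma_\pm)}.$$
Here the total of the terms containing $\sqrt{\ln n}$ is smaller by a power of $n$. Hence $\Phi_B(\alpha^\pm)\lesssim2^{-j_0s}\asymp\rho_n$ by (2.8). $\square$

We can now define the estimator. From the observations, form $y=n^{-1}\sum_i\xi(Y_i)$ and
$$\operatorname{crit}(x)=\Phi_A(x)+\min_{\alpha\in A}\Phi_B(y-x-\alpha).$$
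Let $\hat\theta$ minimize this criterion over $L'B$, and put
$$\hat f_{n,m}=\sum_{\lambda\in\Lambda}\hat\theta_\lambda\psi_\lambda^{(m)}.\tag{2.12}$$
The criterion is continuous in $(x,y)$ and $L'B$ is compact, so $\hat\theta$ can be chosen Borel measurable.

**Theorem 2.7.** *Let $m\ge1$, $1\le p,r,q\le\infty$ and $s>(1/r-1/p)_+$, and let $\mathcal F$ be as in Section 1. For $f\in\mathcal F$ and $0<\delta\le1/8$, with probability at least $1-\delta$, the following holds simultaneously for all $Y\in\mathbb R^n$:*
$$\|\hat f_{n,m}-f^{(m)}\|_p\lesssim\rho_n+\omega_{0,2}\Big(\sqrt{\ln(1/\delta)/n}\Big)+\Omega_0\big((|Y_i-X_i|)_{i\le n}\big).$$
*For every $\mathcal D$ and all $\mathcal D$-admissible observations, $E\|\hat f_{n,m}-f^{(m)}\|_p\lesssim\rho_n+\Omega_0(\mathcal D)\le\rho_n+\Omega(\mathcal D)$.*

*Proof.* Write $y=\theta+\alpha_1+u_1=\hat\theta+\alpha_2+u_2$, where $\alpha_1,\alpha_2\in A$ attain the inner minima in the criterion. The difference $b=\hat\theta-\theta$ equals $\alpha_1-\alpha_2+u_1-u_2$, so
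$$|b|\le|b|\wedge|\alpha_1|+|b|\wedge|\alpha_2|+|b|\wedge|u_1|+|b|\wedge|u_2|.$$
Since $b\in2L'B$ and $\operatorname{crit}(\hat\theta)\le\operatorname{crit}(\theta)$,
$$N(b)\le2\big(\Phi_A(\theta)+\Phi_A(\hat\theta)\big)+2L'\big(\Phi_B(u_1)+\Phi_B(u_2)\big)\le4L'\operatorname{crit}(\theta).\tag{2.13}$$

Work on the event of Lemma 2.5(ii) with $t=\ln(1/\delta)$. This event depends only on the $X_i$. Let $I$ be the regular set it provides, and let $\zeta$ be as in Lemma 2.4. Then
$$y-\theta=\alpha+z'+z''+\zeta+\zeta',$$
where $\zeta'$ comes from the omitted indices and satisfies $\|\zeta'\|_{0,1,\infty}\lesssim t/n$. Combining (2.5), (2.13), Lemma 2.6, (2.8) and (2.9), we obtain
$$\|\hat f_{n,m}-f^{(m)}\|_p\lesssim\rho_n+\omega_{0,2}(\sqrt{t/n})+\Phi_B(\zeta).\tag{2.14}$$
Lemma 2.4 and the monotonicity of $\Omega_0$ prove the first claim.

For $t\ge1$, formulas (2.2) and (2.3) give $\omega_{0,2}(\sqrt{t/n})\le\sqrt t\,\omega_{0,2}(n^{-1/2})\lesssim\sqrt t\,\rho_n$. Integrating the tail bound proves the second claim. $\square$

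**Remark 2.8.** Take $\mathcal D=\{0\}$ and $p/(2\sigma+1)<r<p$. Both $s/(2\sigma+1)$ and $s'/(2\sigma+1-2/r)$ exceed the first exponent in (1.1). Indeed, the two inequalities reduce to $m(s-s')>0$ and $r(2\sigma+1)>p$. Thus Theorem 2.7 improves [13, Theorem 4.1] by a power of $n$ throughout the range left open there.

## 3 Optimality

We now show that each term of (1.5) is necessary. Let
$$R_n(\mathcal D)=\inf_T\sup_{f,Y}E\|T(Y)-f^{(m)}\|_p,$$
where $T$ runs over all estimators, $f$ over $\mathcal F$, and $Y$ over the $\mathcal D$-admissible observations. The minimax quantile $Q_n(\mathcal D,\delta)$ (see [14]) is the infimum of the numbers $x$ for which some $T$ satisfies $\sup_{f,Y}P(\|T(Y)-f^{(m)}\|_p>x)\le\delta$. Note that $Y=X$ is always admissible.

We need two classical facts: Daniels' inequality [17, Chapter 9] and the Bretagnolle–Huber bound [18, Theorem 2.2].

**Lemma 3.1.** (i) *If $V_1,\dots,V_n$ are i.i.d. real random variables, then with probability at least $3/4$,*
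$$\#\{i:V_i>x\}\le4nP(V_1>x)\quad\text{for all }x.$$
(ii) *Every test between two laws with Kullback divergence at most $K$ has an error probability of at least $e^{-K}/4$ under one of them.*

**Lemma 3.2.** *Let $(X_i,X_i')$, $i\le n$, be independent copies of a coupling of $f,g\in\mathcal F$. Suppose that, on an event of probability at least $3/4$, $X'$ satisfies (1.3) in place of $Y$ for some $d\in\mathcal D$. Then every estimator has error at least $\frac12\|f^{(m)}-g^{(m)}\|_p$ with probability at least $3/8$, either under $f$ with suitable admissible observations or under $g$ with exact observations.*

*Proof.* Put $Y=X'$ on that event and $Y=X$ elsewhere. Then $Y$ is admissible under $f$, and its law is within $1/4$ of $g^{\otimes n}$ in total variation. The two open balls of the stated radius around $f^{(m)}$ and $g^{(m)}$ are disjoint. Hence the two error probabilities sum to at least $3/4$. $\square$

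**Theorem 3.3.** *Under the assumptions of Theorem 2.7, uniformly over nonempty $\mathcal D\subset[0,\infty]^n$ and $0<\delta\le1/8$,*
$$Q_n(\mathcal D,\delta)\asymp\rho_n+\omega_{0,2}\Big(\sqrt{\ln(1/\delta)/n}\Big)+\Omega(\mathcal D),\qquad R_n(\mathcal D)\asymp\rho_n+\Omega(\mathcal D).$$
*The single estimator (2.12) attains all these bounds.*

*Proof.* The upper bounds are Theorem 2.7. We prove a lower bound for each term.

*The displacement term.* Take $d\in\mathcal D$, and $f,g$ with a coupling allowed in (1.4). Use this coupling with probability $1/4$, and leave the point fixed otherwise. This couples $f$ with $g_*=\frac34f+\frac14g\in\mathcal F$, and the displacement $V$ satisfies
$$4nP(V>x)\le\#\{i:d_i>x\}\quad\text{for all }x\ge0.$$
By Lemma 3.1(i), Lemma 3.2 applies to $f$ and $g_*$. The error is at least $\frac18\|f^{(m)}-g^{(m)}\|_p$ with probability at least $3/8$. Hence both $Q_n$ and $R_n$ are $\gtrsim\Omega(\mathcal D)$.

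*The confidence term.* Let $t=\ln(1/\delta)$. Take the array of Lemma 2.1(ii) with $(\gamma,v)=(0,2)$ and $\eta=\sqrt{t/n}$, and form $g$ by Lemma 2.3 with jump measures. Then $\|g^{(m)}-f_0^{(m)}\|_p\gtrsim c\,\omega_{0,2}(\eta)$. The Kullback divergence of $g^{\otimes n}$ from $f_0^{\otimes n}$ is at most
$$n\int_U\frac{(g-f_0)^2}{f_0}\le Cc^2n\|b\|_{0,2,2}^2\le\frac t4$$
for small $c$. Since $\frac14\delta^{1/4}>\delta$, Lemma 3.1(ii) gives $Q_n\gtrsim\omega_{0,2}(\eta)$.

*The sampling term.* Apply Lemma 2.1(ii) with $(\gamma,v)=(1/2,\infty)$. In the first case of (1.2), take $\eta=n^{-1/2}$ and $H=16$. Otherwise take $\eta=\sqrt{\ln n/n}$ and $H=\max\{16,\lfloor n^{c'}\rfloor\}$, with $c'>0$ small. In all cases,
$$\|b\|_{m,p,p}\gtrsim\rho_n,\qquad H\sum_\lambda h_\lambda\lesssim1,\qquad nh_\lambda b_\lambda^2\lesssim\ln H.$$
For small $c_0$, we can reserve for each $\lambda$ a group of $H$ intervals of length $c_0h_\lambda$ in $U$, all intervals being disjoint. Choose $U_\lambda$ uniformly from its group, independently for different $\lambda$. Lemma 2.3 with jump measures gives a random density $g\in\mathcal F$. We observe an exact sample from $g$.

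Fix $\lambda$ and condition on the other positions. Let $Z_1,\dots,Z_H$ be the likelihood ratios of the sample for the $H$ possible positions, relative to the density with the piece $\lambda$ omitted. Write $E_0$ for expectation under that density. For small $c$,
$$E_0Z_i^2\le\exp(Cc^2nh_\lambda b_\lambda^2)\le\sqrt H.$$
Any rule therefore identifies $U_\lambda$ with probability at most
$$H^{-1}E_0\max_iZ_i\le H^{-1}\Big(\sum_iE_0Z_i^2\Big)^{1/2}\le H^{-1/4}\le\frac12.$$

Given an estimator, guess $U_\lambda$ by minimum $L_p$ distance on the union of its group. By Lemma 2.3(ii), a wrong guess forces an error $\gtrsim u_\lambda=h_\lambda^{1/p-m}b_\lambda$ on that union. For $p<\infty$, the fraction of $\sum u_\lambda^p$ carried by wrong guesses has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. For $p=\infty$, use only the index with the largest $u_\lambda$. In both cases the error is $\gtrsim\rho_n$ with probability at least $1/3$. Hence both $Q_n$ and $R_n$ are $\gtrsim\rho_n$. $\square$

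## 4 Explicit and adaptive estimations

We first evaluate the risk for outliers combined with a transport budget. For an integer $0\le k\le n$, $1\le a\le\infty$ and $\Delta\ge0$, let $\mathcal D(k,a,\Delta)$ be the set of vectors $d$ that satisfy $n^{-1/a}\|d\|_{\ell_a}\le\Delta$ after at most $k$ coordinates are set to zero.

**Theorem 4.1.** *Under the assumptions of Theorem 2.7, for fixed $a\in[1,\infty]$ and uniformly in $k$ and $\Delta$,*
$$R_n(\mathcal D(k,a,\Delta))\asymp\rho_n+\omega_{0,1}(k/n)+\omega_{1,a}(\Delta).$$
*For $0<\delta\le1/8$, the order of $Q_n(\mathcal D(k,a,\Delta),\delta)$ is obtained by adding $\omega_{0,2}(\sqrt{\ln(1/\delta)/n})$. The estimator (2.12) attains both rates without knowing $k$, $a$, $\Delta$ or $\delta$.*

*Proof.* In (2.14), split $I$ into at most $k$ exceptional indices and the rest. Both parts are regular. Subadditivity and Lemma 2.4 give
$$\Phi_B(\zeta)\lesssim\omega_{0,1}(k/n)+\omega_{1,a}(\Delta).$$
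The upper bounds follow as in Theorem 2.7.

By Theorem 3.3, only the last two terms still need lower bounds. For $k\ge1$, take the array of Lemma 2.1(ii) with $(\gamma,v)=(0,1)$ and $\eta=k/n$. Apply Lemma 2.3 with jump measures and $c\le1/4$. The coupling satisfies
$$P(X\ne X')\le c\sum_\lambda h_\lambda b_\lambda\le\frac k{4n}.$$
By Markov's inequality, at most $k$ points move with probability at least $3/4$. Lemma 3.2 gives the term $\omega_{0,1}(k/n)$.

For $\Delta>0$, take $(\gamma,v)=(1,a)$ and $\eta=\Delta$, and use slide measures. If $a<\infty$, then
$$E|X-X'|^a\le c\sum_\lambda h_\lambda(h_\lambda b_\lambda)^a\le\frac{\Delta^a}4,$$
and Markov's inequality applies again. If $a=\infty$, then $|X-X'|\le\Delta$ surely. Lemma 3.2 gives the term $\omega_{1,a}(\Delta)$. $\square$

**Remark 4.2.** If $r\le p$, then $\omega_{0,1}(k/n)=(k/n)^{s'/(\sigma+1-1/r)}$. In this case the rate $\rho_n$ survives $k$ arbitrary outliers if and only if $k\lesssim n\rho_n^{(\sigma+1-1/r)/s'}$.

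The estimator (2.12) uses the class $\mathcal F$. Our last theorem describes what happens when $f$ lies in a smaller class.

**Theorem 4.3.** *Keep the assumptions of Theorem 2.7.*

(i) *Let $\mathcal F_1\subset\mathcal F$ be the class with parameters $(s_1,r_1,q_1,L_1)$, where $1\le r_1,q_1\le\infty$ and $(1/r_1-1/p)_+<s_1<M-m$. Let $\rho_{n,1}$ be its rate (1.2). The estimator (2.12), built for $\mathcal F$, satisfies*
$$\sup_{f\in\mathcal F_1}\sup_YE\|\hat f_{n,m}-f^{(m)}\|_p\lesssim\rho_{n,1}+\Omega(\mathcal D)$$
*for every $\mathcal D$, with a constant that may also depend on the parameters of $\mathcal F_1$.*

(ii) *For every $f_0\in\mathcal F$ with $\|f_0^{(m)}\|_{B^s_{r,q}}<L$, every $\mathcal D$ and every estimator $T$,*
$$\sup_{f\in\mathcal F}E_f\|T(X)-f^{(m)}\|_p+\sup_YE_{f_0}\|T(Y)-f_0^{(m)}\|_p\gtrsim\Omega(\mathcal D).$$

*In both parts, $Y$ runs over the $\mathcal D$-admissible observations and $\Omega$ is the modulus of the large class $\mathcal F$.*

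*Proof.* (i) The proof of Lemma 2.6 uses the set $A$ only through (2.11). Applied with the parameters of $\mathcal F_1$, it gives $\Phi_A(\theta)\lesssim\rho_{n,1}$. Likewise, (2.5) holds with $\rho_{n,1}$. On the event of Lemma 2.5(i), choose $\alpha=z$ in the criterion and $I=\{1,\dots,n\}$ in Lemma 2.4. Then (2.13) bounds the error by $C(\rho_{n,1}+\Omega(\mathcal D))$. Off this event the error is bounded by a constant, because $\hat\theta\in L'B$. The complement thus contributes $O(1/n)\lesssim\rho_{n,1}$.

(ii) By Theorem 3.3 for exact data, the left side is $\gtrsim\rho_n$. The first step of that proof, with $f=f_0$, shows that it is also $\gtrsim\Omega_0(\mathcal D)$. Finally, Theorems 3.3 and 2.7 give
$$\Omega(\mathcal D)\lesssim R_n(\mathcal D)\lesssim\rho_n+\Omega_0(\mathcal D).\qquad\square$$

**Remark 4.4.** Suppose that an estimator has risk $O(\rho_n)$ on $\mathcal F$ for exact data, and that $\Omega(\mathcal D)/\rho_n$ is large. By Theorem 4.3(ii), it pays the full price $\Omega(\mathcal D)$ at $f_0$, however smooth $f_0$ is. So the second term in part (i) cannot in general be replaced by the modulus of $\mathcal F_1$. This is the analogue, for derivatives and arbitrary displacements, of the obstruction found in [12].

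Two questions remain. The hypothesis $m\ge1$ enters through the geometric sum in Lemma 2.2, and our argument does not cover $m=0$. Also, the criterion defining (2.12) need not be convex, and we do not know whether a polynomial-time estimator attains (1.5).
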